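# A Sharp Threshold for Aligning Unions of Subspaces from Principal Angles

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Wasserstein alignment matches two clustered datasets by one orthogonal transformation, on the premise that the principal angles between their cluster subspaces agree. We ask how many clusters are needed before this premise implies that such a transformation exists. For $S$ generic subspaces of dimension $d\ge2$ in $\mathbb R^D$, with $D\ge Cd^7$, the answer is governed by

$$S^\star=\Big\lceil m+\tfrac12+\sqrt{(1-\tfrac1d)\,m(m-1)-d+\tfrac54}\ \Big\rceil,\qquad m=D-d .$$

If $3\le S<S^\star$, infinitely many non-congruent configurations share all their pairwise principal angles. If $S=S^\star$, finitely many do. If $S>S^\star$, the angles determine the configuration, which is a finite version of Wigner's theorem for Grassmannians. Above the threshold we also bound the optimal alignment cost of isotropic clusters by the shift in principal angles alone, without point-wise correspondences. The proof passes through equally spaced subspaces, near which the principal directions can be prescribed freely.

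## 1 Introduction

Datasets that are to be aligned often consist of clusters lying near low-dimensional subspaces. Hierarchical Wasserstein Alignment (HiWA), introduced by Lee, Dabagia, Dyer and Rozell [1], uses this structure to search jointly for a matching of the clusters and an orthogonal transformation. They motivate the restriction to orthogonal maps by assuming that the principal angles between the subspaces are about the same in both datasets. For two subspaces, equal angles do imply congruence [2]. With more subspaces, each pair might be aligned by its own rotation while no rotation aligns them all.

Here, we ask how many clusters are needed to rule this out. Each new cluster brings $d(D-d)$ unknowns, but it also brings $d$ angles with every earlier cluster. Counting parameters shows that about $(1+\sqrt{1-1/d})(D-d)$ clusters are necessary. The count says nothing about sufficiency, because the angles could satisfy hidden relations.

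We prove that, when $D$ is large compared with $d$, there are no hidden relations: the angle map has the largest rank that the count permits, for every number of clusters. One further cluster gives uniqueness. This locates the threshold to within a single cluster, and it yields a perturbation bound for the HiWA objective that holds above the threshold and fails below it.

## 2 Background and related work

**Alignment of unions of subspaces.** The perturbation bound in [1, Theorem 4.2] builds on a Procrustes bound of Arias-Castro et al. [3]. It controls the alignment cost by the difference of the full Gram matrices, so it requires point-wise correspondences. Lee et al. interpret this difference as an angular shift plus a spectral shift. Gram matrices also record the principal *directions* of each pair, and our question is when that information is redundant.

**Invariants of tuples of subspaces.** King, Mixon and Waldron [4] give complete invariants for tuples of subspaces, and algorithms to compute them. Avdoshkin [5] describes complex configurations by principal angles together with unitary matrices attached to triples. Both use data involving three or more subspaces at a time. For $d\ge2$, we know of no earlier bound on the number of subspaces beyond which pairwise data suffice.

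**Wigner-type theorems.** Molnár [6] proved that, for $D\ne2d$, a map of the whole Grassmannian that preserves principal angles comes from an isometry. Later work weakens the preserved quantity [7, 8]. These theorems concern maps defined on every subspace. We use Molnár's theorem in our step from finiteness to uniqueness.

**Rigidity theory.** Our problem is analogous to the rigidity of bar-joint frameworks, which Kitson and Levene [9] have studied in matrix spaces with one norm per bar. We borrow three ideas. Specializing most points to a subspace follows the Horace method of Alexander and Hirschowitz [10]. Lemma A.3 adapts to orthonormal frames the rank formula of Lovász for generic points on flats [11]. The use of one spare vertex to obtain uniqueness follows Tanigawa [12].

## 3 Alignment from principal angles

**Preliminaries and notation.** Throughout, $d\ge2$ and $m=D-d>d$. We write $\mathrm{Gr}$ for the Grassmannian of $d$-dimensional subspaces of $\mathbb R^D$, and identify a subspace $U_i$ with its orthogonal projector $\Pi_i$. A *configuration* is a tuple $U\in\mathrm{Gr}^S$. Configurations $U,U'$ are *congruent* if $U_i'=RU_i$ for all $i$ and a single $R\in O(D)$.

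Let $\theta_{ij}(U)\in[0,\pi/2]^d$ list the principal angles between $U_i$ and $U_j$ in increasing order. These lists carry the same information as the polynomial *angle map*

$$\Theta(U)=\big(\operatorname{tr}(\Pi_i\Pi_j)^k\big)_{i<j,\ 1\le k\le d},$$

whose entries are the power sums of the squared cosines. A property is *generic* if it holds outside a closed null set. In particular, it then holds almost surely for independent uniformly random subspaces. We write $x_+=\max(x,0)$.

**Overview.** The number of angles minus the expected number of degrees of freedom is

$$q(S,m)=d\binom S2-\Big[Sdm-\binom{m+d}2\Big].$$

This quadratic in $S$ has two positive roots. The smaller is below $m$, and the larger is

$$\sigma(m)=m+\tfrac12+\sqrt{(1-\tfrac1d)\,m(m-1)-d+\tfrac54}\ \in(m+1,\,2m].$$

We set $S^\star=\lceil\sigma(m)\rceil$.

**The alignment cost.** To isolate the role of the subspaces, take isotropic clusters $\mu_i=\mathcal N(0,\Pi_i)$ and $\nu_j=\mathcal N(0,\Pi'_j)$. The unregularized HiWA cost is

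$$\mathcal H(U,U')=\min_{P,\ R\in O(D)}\ \sum_{i,j}P_{ij}\,\mathcal W_2^2(R\mu_i,\nu_j),$$

where $P$ ranges over nonnegative matrices with all row and column sums equal to $1/S$.

## 4 Theoretical guarantees for angle-based alignment

We first determine how much information the angles carry, and then when they force an alignment. Below, $C$ is an absolute constant. Complete proofs are in the Supplementary Materials.

**Theorem 4.1 (Maximal rank of the angle map).** *If $D\ge Cd^7$, the generic rank of the derivative of $\Theta$ is*

$$d\binom S2\quad\text{for }S\le\sigma(m),\qquad\qquad Sdm-\binom D2\quad\text{for }S\ge\sigma(m).$$

*For every $D>2d$, the second formula holds whenever $S\ge S^\star+Cd^5$.*

*Proof sketch.* For nearby subspaces, principal angles become singular values of differences of matrices. To first order, each pair then constrains the diagonal of a symmetric matrix in a particular orthonormal frame. If the singular values of the pair are all equal, a small perturbation produces any frame we like. We show that a symmetric family of pairs with free frames either contributes all its non-trace constraints independently, or constrains the entire symmetric matrices. Each alternative reduces to a smaller ambient dimension with room to spare. This forces any rank deficiency to decrease as the dimension grows. (Section A)

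**Theorem 4.2 (Alignability threshold).** *Let $D\ge Cd^7$ and let $U\in\mathrm{Gr}^S$ be generic. Consider all configurations $U'$ with $\theta_{ij}(U')=\theta_{ij}(U)$ for every $i<j$.*

1. *If $3\le S<S^\star$, they form infinitely many congruence classes in every neighborhood of $U$.*
2. *If $S=S^\star$, they form finitely many congruence classes.*
3. *If $S>S^\star$, they are all congruent to $U$.*

*For every $D>2d$, part 1 holds as stated, and part 3 holds for $S>S^\star+Cd^5$.*

*Proof sketch.* Part 1 is a dimension count, and part 2 follows from Theorem 4.1. For part 3, suppose a second solution exists on an open set of configurations. Moving one subspace of $U$ cannot deform the other $S-1$ subspaces of $U'$. From this we extract an angle-preserving map of the whole Grassmannian, which is an isometry by [6]. (Section B)

Only the source $U$ is assumed generic. This allows a perturbation bound that is valid for every target.

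**Corollary 4.3 (Angular perturbation bound).** *Let $D\ge Cd^7$ and let $U$ be generic. If $S>S^\star$, there is a constant $c_U$ such that*

$$\mathcal H(U,U')\le c_U\sum_{i<j}\|\theta_{ij}(U)-\theta_{ij}(U')\|_2^2\qquad\text{for all }U'\in\mathrm{Gr}^S.$$

*If $3\le S<S^\star$, there are targets $U'$ for which the sum on the right vanishes but $\mathcal H(U,U')>0$.*

Genericity cannot be dropped, however large $S$ is. Place three generic subspaces in $\mathbb R^{3d}$ and all the others in its orthogonal complement. By part 1 of Theorem 4.2, the first three can be deformed without changing any angle.

## 5 Numerical examples

One synthetic setting in [1] has $S=5$, $d=2$ and $D=6$, for which $S^\star=7$. Five planes in $\mathbb R^6$ have $25$ degrees of freedom up to congruence and only $20$ principal angles. A generic source of this size therefore has a family of non-congruent targets, of dimension at least five, with exactly the same angles. The targets in [1] are generated by a true rotation, so those experiments are unaffected.

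For $D=100$, the formula gives $S^\star=168$, $177$ and $180$ for $d=2$, $3$ and $5$. At these sizes we have proved that fewer clusters do not suffice. Our constant $C$ is too large to certify the matching upper bound there.

## 6 Conclusion

In high ambient dimension, pairwise principal angles determine a generic union of subspaces up to finitely many choices exactly when the parameter count allows it, and one more cluster makes the choice unique. We have not decided uniqueness at the single value $S=S^\star$. We also do not know how far the condition $D\ge Cd^7$ can be relaxed.

# Supplementary Materials

## A Proof of Theorem 4.1

We use two standard facts throughout. The rank of a matrix is lower semicontinuous. A matrix depending analytically on a point of a connected manifold attains its largest rank generically.

### A.1 Part 1: A flat model

Let $Z_1,\dots,Z_S\in\mathbb R^{m\times d}$ be *points*, with *velocities* $V_i\in\mathbb R^{m\times d}$. For a pair $e=\{i,j\}$, put

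$$M_e=(Z_i-Z_j)^\top(Z_i-Z_j),\qquad B_e(V)=\operatorname{sym}\big((Z_i-Z_j)^\top(V_i-V_j)\big),$$

where $\operatorname{sym}A=(A+A^\top)/2$. Let $r(S,m)$ be the generic rank of the derivative of $Z\mapsto(\operatorname{tr}M_e^k)_{e,\,k\le d}$. Up to scaling, its rows are the functionals $\langle M_e^{k-1},B_e(\cdot)\rangle$.

*The generic rank of $\Theta$ is at least $r(S,m)$.* To see this, let $U_i$ be the column space of $X_i=\begin{pmatrix}I_d\\ \varepsilon Z_i\end{pmatrix}$. The squared sines of the principal angles are the eigenvalues of

$$I-(X_i^\top X_i)^{-1}X_i^\top X_j(X_j^\top X_j)^{-1}X_j^\top X_i=\varepsilon^2M_e+O(\varepsilon^4).$$

Their $k$-th power sum, divided by $\varepsilon^{2k}$, is analytic in $(\varepsilon,Z)$ and equals $\operatorname{tr}M_e^k$ at $\varepsilon=0$. Semicontinuity gives the claim.

More generally, we allow a pair to contribute rows in one of three ways.

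- A *thin* pair contributes the single row $\operatorname{tr}B_e$.
- A pair with *frame* $u_e\in SO(d)$ contributes the $d$ diagonal entries of $u_e^\top B_eu_e$.
- A *thick* pair contributes all $\binom{d+1}2$ entries of $B_e$.

A pair is *ordinary* if $M_e$ has simple spectrum and its frame is an eigenbasis of $M_e$. Its rows then span the same space as the polynomial rows above. So $r(S,m)$ is the largest rank attained with all pairs ordinary. Define

$$s(S,m)=d\binom S2-r(S,m),\qquad f(S,m)=Sdm-\binom{m+d}2-r(S,m).$$

Then $s$ is the dimension of the space of row dependencies, and $s-f=q$.

The *trivial* velocities $V_i=V_0+TZ_i+Z_iK$, with $T,K$ skew, are annihilated by all ordinary pairs. For generic $Z$ and $S>m$, they form a space of dimension $md+\binom m2+\binom d2=\binom{m+d}2$. Indeed, if all $V_i$ vanish, then $2B_e=M_eK-KM_e=0$, which forces $K=0$. Then $T=0$, because the columns of the differences span $\mathbb R^m$, and finally $V_0=0$. Hence $f\ge0$ for $S>m$.

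**Lemma A.1 (Strict monotonicity).** *We have $s(S-1,m)\le(s(S,m)-1)_+$. For $S>m$, we have $f(S+1,m)\le(f(S,m)-1)_+$.*

*Proof.* A nonzero row dependency involves some pair. Deleting an endpoint of that pair leaves a proper subspace of the dependencies. This proves the first claim.

For the second, note that the velocity of a generic point is determined by those of any $m$ others. It suffices to check one example. Let the $l$-th column of the $j$-th difference be $l\,e_{j+l}$, with indices modulo $m$. The resulting rows read off every entry of the velocity. Restriction from $S+1$ points to $S$ points is therefore injective on kernels, and $f(S+1,m)\le f(S,m)$.

Suppose equality holds, so that restriction is bijective. Take $S+2$ generic points. A kernel element on the first $S$ extends to each of the last two separately. Its values on $2,\dots,S+1$ also extend to point $S+2$. The two velocities obtained at $S+2$ agree, since the points $2,\dots,S$ determine both. Hence $f(S+2,m)=f(S,m)$, and by induction $f$ is constant from $S$ on. It remains to show that $f$ vanishes for large $S$.

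If the points affinely span $\mathbb R^{m\times d}$, the trace rows are those of a complete Euclidean framework. They force $V_i=V_0+\Phi(Z_i)$ with $\Phi$ skew-adjoint. A difference with singular value decomposition $\Delta=\sum_l\lambda_lx_lu_l^\top$ and distinct $\lambda_l>0$ imposes $x_k^\top\Phi(\Delta)u_k=0$ for all $k$. These conditions are linear in $\Phi$, so finitely many differences impose all of them. Choose points that realize those differences.

Varying the $\lambda_l$ now gives $x'^\top\Phi(xu^\top)u'=0$ whenever $x\perp x'$ and $u\perp u'$. The matrices $x'x^\top$ with $x\perp x'$ span the traceless matrices, and likewise for $u'u^\top$. So $\Phi$ is orthogonal to all tensor products of two traceless matrices, which means that $\Phi(\Delta)=T\Delta+\Delta K$. Since $\Phi$ is skew-adjoint, we may take $T,K$ skew. Thus $V$ is trivial. ∎

### A.2 Part 2: Pairs with free frames

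**Lemma A.2 (Free frames).** *Let $\mathcal Z$ be an affine space of point tuples and $\mathcal E$ a set of pairs. Suppose that $M_e$ is scalar at $Z\in\mathcal Z$ for each $e\in\mathcal E$, and that the traceless parts of these $M_e$ define a submersion on $\mathcal Z$ at $Z$. Then, for any frames $(u_e)_{e\in\mathcal E}$, there are tuples in $\mathcal Z$ arbitrarily close to $Z$ at which each $e\in\mathcal E$ is ordinary with frame $u_e$.*

*Proof.* Fix a traceless diagonal matrix $\Lambda$ with distinct entries. For small $\varepsilon$, the submersion takes the value $(\varepsilon u_e\Lambda u_e^\top)_e$ near $Z$. ∎

**Lemma A.3 (Thin or thick).** *Let $A:\mathcal V\to\mathbb R^p$ and $B_e:\mathcal V\to\mathrm{Sym}_d$, for $e$ in a finite set $\mathcal E$, be linear maps depending analytically on a point $x$ of a connected manifold. For $J\subseteq\mathcal E$, let $h(J)$ be the generic rank of the system formed by $A$, thick pairs on $J$, and thin pairs on $\mathcal E\setminus J$. Suppose $h$ is invariant under a group acting transitively on $\mathcal E$. Then, for generic $x$ and suitable frames, the system formed by $A$ and the framed pairs has rank at least*

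$$\min\{\,h(\emptyset)+(d-1)|\mathcal E|,\ h(\mathcal E)\,\}.$$

*Proof.* Fix $x$ at which all the ranks $h(J)$ are attained, and put $g(J)=h(J)+(d-1)|\mathcal E\setminus J|$. This function is submodular, so the union of all its minimizers is a minimizer. That union is invariant under the group, so it is $\emptyset$ or $\mathcal E$. It therefore suffices to find frames giving rank at least $g(J)$ for some $J$. We prove this by induction on $|\mathcal E|$, without using symmetry. The case $\mathcal E=\emptyset$ is trivial.

Restrict to the common kernel of $A$ and all the traces. This subtracts $h(\emptyset)$ from every rank. Consider

$$L_u(V)=\big(\operatorname{diag}(u_e^\top B_e(V)u_e)\big)_{e\in\mathcal E},$$

which takes values in a direct sum of copies of the zero-sum hyperplane of $\mathbb R^d$. Let $\ell$ be its generic rank over $u\in SO(d)^{\mathcal E}$. For $k\ne l$, let $v_{ekl}$ have entries $1$ and $-1$ in positions $(e,k)$ and $(e,l)$, and zeros elsewhere. The generic dimension of $\operatorname{im}L_u+\mathbb Rv_{ekl}$ is $\ell$ or $\ell+1$. It does not depend on $k,l$, because the columns of $u_e$ can be permuted, with a sign change if needed.

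Suppose this dimension is $\ell$ for some $e$. Then the generic image contains the whole $e$-th summand. Deleting $e$ lowers the generic rank by exactly $d-1$, and the induction hypothesis applies.

Otherwise, for generic $u$, no $v_{ekl}$ lies in the image. Let $V\in\ker L_u$. The rank is locally constant, so $V$ extends to a smooth family of kernel vectors. Differentiating shows that $(\partial L_u)V\in\operatorname{im}L_u$ for every variation of $u$. Rotating columns $k,l$ of $u_e$ gives

$$(\partial L_u)V=\pm2\,\big(u_e^\top B_e(V)u_e\big)_{kl}\ v_{ekl}.$$

So the off-diagonal entries of $u_e^\top B_e(V)u_e$ vanish, as do the diagonal ones. Hence $\ker L_u=\bigcap_e\ker B_e$, and $J=\mathcal E$ works. ∎

### A.3 Part 3: Removing equally spaced points

Call $a$ points *equally spaced* if their $ad$ columns are orthonormal. After a rotation of $\mathbb R^m$ they are $E_1,\dots,E_a$, where $E_\alpha$ has $I_d$ as its $\alpha$-th block of rows and zeros elsewhere. We index these points by Greek letters and call the pairs $\{\alpha,\beta\}$ *internal*.

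Let $Y\in\mathbb R^{b\times m}$ have orthonormal rows. Put

$$F=\ker Y,\qquad \pi=I-Y^\top Y,\qquad y_\alpha=YE_\alpha,$$

and let $Z_1,\dots,Z_n$ have their columns in $F$. The *block* consists of the rows of the pairs $\{\alpha,\beta\}$ and $\{\alpha,i\}$, restricted to velocities with $V_\alpha$ arbitrary and $V_i=Y^\top\eta_i$, where $\eta_i\in\mathbb R^{b\times d}$. It has $adm+ndb$ columns, and

$$B_{\alpha i}=\operatorname{sym}\big((E_\alpha-Z_i)^\top V_\alpha-y_\alpha^\top\eta_i\big).$$

The rows of the pairs $\{i,j\}$ vanish on these velocities. Set

$$\tau=b(m-b)+bd+\binom b2=\binom{m+d}2-\binom{m-b+d}2 .$$

**Lemma A.4 (Rank of the block).** *Suppose that*

$$b+d-1\le a\le bd,\qquad ad+b\le m,\qquad n>m-b.\tag{1}$$

*There is a $Y$ with $y_1,\dots,y_a$ linearly independent such that the following hold for generic $Z_i$ with columns in $F$, all pairs $\{\alpha,i\}$ being ordinary.*

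*(a) With thin internal pairs, the rows of the block are independent, provided that*

$$(ad-b)(m-b)-d(a-b)n-bd\ge0.\tag{2}$$

*(b) With thick internal pairs, the block has rank at least $adm+ndb-\tau$, provided that*

$$dan+\binom{d+1}2\binom a2\ge adm+ndb-\tau.\tag{3}$$

*Proof.* We apply Lemma A.3 to the set $\mathcal E$ of pairs $\{\alpha,i\}$, with the internal rows as $A$.

*The parameter space.* Consider the tuples $(Y,Z_1,\dots,Z_n)$ with $YZ_i=0$ such that every $M_{\alpha i}$ is scalar and, for each $i$, the $ad$ columns of the matrices $\pi E_\alpha-Z_i$ are independent. The derivative of $(M_{\alpha i})_\alpha$ in a direction $\dot Z_i$ with columns in $F$ is

$$\big(-2\operatorname{sym}((\pi E_\alpha-Z_i)^\top\dot Z_i)\big)_\alpha ,$$

which is surjective. So these tuples form an analytic manifold, and Lemma A.2 applies at each of them with $Y$ and the $E_\alpha$ fixed.

Let $Y_0$ select the last $b$ coordinates, and let $\mathcal X$ be the component containing $(Y_0,0,\dots,0)$. Permuting the $Z_i$, or the first $a$ blocks of coordinates, fixes this point and hence preserves $\mathcal X$. These permutations act transitively on $\mathcal E$ and preserve $h$.

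To bound $h$ from below, choose $Y$ near $Y_0$. The matrices $y_\alpha$ then range over a neighborhood of $0$, so we can take them generic. Since $a\le bd$, they are linearly independent. For a vector $w\in\mathbb C^d$, write

$$y(w)=[\,y_1w,\dots,y_aw\,],$$

and use the same notation for other families indexed by $\alpha$. The rank-deficient $b\times a$ matrices have codimension $a-b+1\ge d$. So $y(w)$ has rank $b$ for every complex $w\ne0$. This has the following consequence.

$(\ast)$ *If a row vector $z(w)$ is linear in $w$, and lies in the row space of $y(w)$ for all $w$ in a nonempty open subset of $\mathbb R^d$, then $z(w)=c^\top y(w)$ with $c$ constant.*

Indeed, the relevant minors vanish identically, so $z(w)=c(w)^\top y(w)$ for all complex $w\ne0$. The function $c$ is holomorphic and homogeneous of degree zero. It is therefore constant, by compactness of projective space.

*All pairs in $\mathcal E$ thin.* Take a row dependency, with coefficients $\omega_{\alpha i}$ on $\mathcal E$ and symmetric matrices $\Omega_{\alpha\beta}$ on the internal pairs. The columns $\eta_i$ give $\sum_\alpha\omega_{\alpha i}y_\alpha=0$, so $\omega=0$. The columns $V_\alpha$ then give $\sum_\beta(E_\alpha-E_\beta)\Omega_{\alpha\beta}=0$, so $\Omega=0$. Thus, in both (a) and (b), the quantity $h(\emptyset)+(d-1)|\mathcal E|$ equals the number of rows of the block with framed pairs.

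*All pairs in $\mathcal E$ thick.* With $Y$ fixed, the admissible positions of one point $Z_i$ form a manifold through $0$. Its tangent space there is the orthogonal complement, among matrices with columns in $F$, of the sums $\sum_\alpha\pi E_\alpha A_\alpha$ with $A_\alpha$ symmetric and traceless.

Fix a real $w_0\ne0$. The map $Z\mapsto Zw_0$ sends this tangent space onto $F$. Otherwise $zw_0^\top=\sum_\alpha\pi E_\alpha A_\alpha$ for some nonzero $z\in F$. By independence of the columns, each $A_\alpha$ would have rank at most one. Being symmetric and traceless, it would vanish, which is a contradiction. Since $n>m-b$, we may therefore choose admissible points near $0$ with $Z_1=0$ and with the vectors $Z_iw_0$ spanning $F$.

Suppose all $B_{\alpha i}$ vanish. Subtracting the equations $w^\top B_{\alpha1}w=0$ and $w^\top B_{\alpha i}w=0$ gives

$$(Z_iw)^\top V(w)=((\eta_1-\eta_i)w)^\top y(w).$$

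For $w$ near $w_0$, the rows of $\pi V(w)$ thus lie in the row space of $y(w)$. By $(\ast)$, $\pi V_\alpha=Ty_\alpha$ for a matrix $T\in\mathbb R^{m\times b}$ with columns in $F$.

Subtract the trivial velocity generated by the skew matrix $TY-Y^\top T^\top$. Now $V_\alpha=Y^\top v_\alpha$, and $\operatorname{sym}(y_\alpha^\top(v_\alpha-\eta_i))=0$. Since $y(w)$ has rank $b$, all the $\eta_i$ are equal, and we subtract this common translation. Both subtracted velocities belong to the domain of the block and annihilate every $B_e$. Modulo a space of dimension at most $b(m-b)+bd$, we are left with

$$\eta_i=0,\qquad V_\alpha=Y^\top v_\alpha,\qquad\operatorname{sym}(y_\alpha^\top v_\alpha)=0 .$$

In case (a), the internal pairs impose $\langle y_\alpha-y_\beta,v_\alpha-v_\beta\rangle=0$. These are $\binom a2$ independent conditions on the $abd$ entries of $v$, because the $y_\alpha$ are linearly independent. Hence

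$$h(\mathcal E)\ge adm+ndb-b(m-b)-bd-abd+\binom a2 .$$

By (2), this is at least the number of rows, $dan+\binom a2$.

In case (b), the internal pairs, together with $\operatorname{sym}(y_\alpha^\top v_\alpha)=0$, say that $y(w)^\top v(w)$ is skew. If $w\neq0$ and $y(w)\xi=0$, then $y(w)^\top v(w)\xi=0$, so $v(w)\xi=0$. By $(\ast)$, $v(w)=T'y(w)$ for a constant $T'$, which must be skew. The kernel thus has dimension at most $\tau$, and $h(\mathcal E)\ge adm+ndb-\tau$. By (3), the number of rows is also at least this large.

*Returning to ordinary pairs.* Lemma A.3 gives the claimed ranks at a generic point of $\mathcal X$, with suitable frames. At such a point the $y_\alpha$ are independent. Lemma A.2 and semicontinuity give these ranks with ordinary pairs and the same $Y$. They then hold for generic $Z_i$ with columns in $F$. ∎

**Lemma A.5 (Descent).** *Let $S=n+2a$ and $2ad+b_1\le m$. Keeping $n$ fixed, suppose that (1) and (3) hold with $(a,b,m)$ replaced by $(2a,b_0,m)$. Suppose also that (1) and (2) hold for $(a,b_1,m)$ and for $(a,b_2,m-b_1)$. Then*

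$$s(S,m)\le s(n,m-b_1-b_2)\qquad\text{or}\qquad f(S,m)\le f(n,m-b_0).$$

*Proof.* Take $2a$ equally spaced points and $n$ generic points. Each internal pair has $M_{\alpha\beta}=2I$. For $\beta<\alpha$, moving $E_\alpha$ in the direction $E_\beta H$ changes $M_{\alpha\beta}$ by $-2\operatorname{sym}H$ to first order, and changes no other internal $M_e$. So Lemma A.2 applies to the internal pairs. Permuting the coordinate blocks acts transitively on them, and Lemma A.3 gives

$$r(S,m)\ge\min\Big\{r_{\rm thin}+(d-1)\binom{2a}2,\ r_{\rm thick}\Big\}.\tag{4}$$

Here $r_{\rm thin}$ and $r_{\rm thick}$ are the generic ranks with all internal pairs thin or thick, and all other pairs ordinary.

To bound $r_{\rm thick}$, place the $n$ points generically in the subspace $F$ of Lemma A.4(b), which has codimension $b_0$. The system is block triangular, so

$$r_{\rm thick}\ge r(n,m-b_0)+2adm+ndb_0-\tau=Sdm-\binom{m+d}2-f(n,m-b_0).$$

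For the thin system, apply Lemma A.4(a) to the first $a$ equally spaced points, with codimension $b_1$. Place the other $a$ equally spaced points in $F$, orthogonally to the first $a$. There is room because $2ad+b_1\le m$, and all choices of $2a$ equally spaced points are equivalent under $O(m)$. Place the $n$ points generically in $F$.

Consider a row dependency. If $\beta$ belongs to the second group, its velocity normal to $F$ appears only in the thin pairs joining it to the first group. This gives $\sum_\alpha\omega_{\alpha\beta}y_\alpha=0$, so those coefficients vanish. By Lemma A.4(a), the coefficients on the block vanish too. What remains is a dependency of the thin system on $a$ equally spaced points and $n$ generic points in $F\cong\mathbb R^{m-b_1}$.

A second application of Lemma A.4(a), with codimension $b_2$, removes these $a$ points in the same way. The generic thin system therefore has at most $s(n,m-b_1-b_2)$ independent dependencies. It has $d\binom S2-(d-1)\binom{2a}2$ rows. Substituting both bounds in (4) proves the lemma. ∎

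### A.4 Putting everything together

For $m>d$, define the deficiency

$$\delta(m)=\max\{\,s(\lfloor\sigma(m)\rfloor,m),\ f(\lceil\sigma(m)\rceil,m)\,\}.$$

Since $s-f=q$, each of these two numbers equals $\min(s,f)$ at its own argument. Since $\sigma(m)\le2m$, we have $\delta(m)\le2dm^2$.

Let $\rho=1+\sqrt{1-1/d}$. Then

$$1.7<\rho<2,\qquad d/\rho>1.17,\qquad d\rho^2-2d\rho+1=0.$$

The radicand in $\sigma(m)$ lies between $(\rho-1)^2(m-\frac12)^2-d$ and $(\rho-1)^2(m-\frac12)^2$. It follows that $|\sigma(m)-\rho m|\le1$ for $m\ge2d$.

Let $m\ge5000d^2$, and let $S$ be $\lfloor\sigma(m)\rfloor$ or $\lceil\sigma(m)\rceil$. Choose

$$a=\Big\lfloor\frac m{4d}\Big\rfloor,\qquad t=\Big\lfloor\frac{a^2}{20m}\Big\rfloor,\qquad n=S-2a,$$

$$b_0=\lceil2a/\rho\rceil+t,\qquad b_1=\lfloor a/\rho\rfloor-2t,\qquad b_2=\lceil a/\rho\rceil+t.$$

Put $m_0=m-b_0$ and $m_2=m-b_1-b_2$. Then

$$a\ge1000d,\qquad 10\le\Big\lfloor\frac m{500d^2}\Big\rfloor\le t\le\frac a{160},\qquad m<n\le2m,\qquad \tfrac34m\le m_0,m_2<m.$$

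These bounds give $2ad+b_1\le m$ and all three instances of (1). For the inequality $a\le b_1d$, use $b_1\ge0.9a/\rho$. Since $|n-\rho m+2a|\le2$, we also have

$$t+1\le n-\sigma(m_0)\le3t,\qquad\sigma(m_2)-n\ge t+1,\qquad n\le\rho m_2.\tag{5}$$

*Condition (3).* For $(2a,b_0,m)$, it is equivalent to

$$q(n,m_0)-q(S,m)\le\binom d2\binom{2a}2 .$$

Factoring $q$ over its two positive roots gives $|q(S,m)|\le dm$ and, by (5), $q(n,m_0)\le3tdm$. The left side is thus at most $4tdm\le da^2/5$, while the right side is at least $da^2/2$.

*Condition (2).* The equation for $\rho$ gives

$$(ad-b)-d\rho(a-b)=(d\rho-1)(b-a/\rho).$$

As $n\le\rho m_2$, the left side of (2) for a triple $(a,b,m')$ is at least

$$(ad-b)(m'-b-m_2)+m_2(d\rho-1)(b-a/\rho)-bd .$$

For $(a,b_2,m-b_1)$, the first term is zero and the total is at least $m_2dt-b_2d\ge0$. For $(a,b_1,m)$, the first term is $(ad-b_1)b_2\ge da^2/4$. The total is then at least

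$$da^2/4-2dm(2t+1)-dm\ \ge\ d\,(a^2/4-5mt)\ \ge\ 0 .$$

*The recursion.* Lemma A.5 now applies. By (5) and Lemma A.1,

$$s(n,m_2)\le(\delta(m_2)-t)_+,\qquad f(n,m_0)\le(\delta(m_0)-t)_+ .$$

Consequently, for $m\ge5000d^2$,

$$\delta(m)\le\Big(\max_{d<m'<m}\delta(m')-\Big\lfloor\frac m{500d^2}\Big\rfloor\Big)_+ .\tag{6}$$

By induction, $\delta(m)\le2d(5000d^2)^2$ for all $m>d$. Inserting this bound in (6) shows that $\delta(m)=0$ when $D\ge Cd^7$, for a suitable absolute $C$.

In that range, Lemma A.1 gives $s(S,m)=0$ for $S\le\sigma(m)$ and $f(S,m)=0$ for $S\ge\sigma(m)$. For every $m>d$, it gives $f(S,m)=0$ when $S\ge S^\star+Cd^5$. By Section A.1, the generic rank of $\Theta$ is at least the stated value.

For the reverse inequality, $\Theta$ has $d\binom S2$ coordinates and is constant on $O(D)$-orbits. Generic orbits have dimension $\binom D2$ as soon as $Sd\ge D$. Indeed, an isometry fixing every $U_i$ fixes, up to sign, the principal vectors of each pair with distinct angles. These vectors span $\mathbb R^D$, so the stabilizer is finite. ∎

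## B Proof of Theorem 4.2

We use standard properties of semialgebraic sets [13]: dimension theory, semialgebraic choice, and the analyticity of semialgebraic maps outside a set of lower dimension.

### B.1 Part 1: Below the threshold

Near a generic $U$, the fiber of $\Theta$ is a manifold of dimension at least $Sdm-d\binom S2$. It suffices to show that every orbit has smaller dimension.

If $Sd\le D$, every orbit has dimension at most $\binom D2-\binom{D-Sd}2$, and

$$Sdm-d\binom S2-\binom D2+\binom{D-Sd}2=\tfrac12Sd(d-1)(S-2)>0 .$$

The same identity at the real value $S=D/d>2$ shows that $q(D/d,m)<0$. Hence $q(S,m)<0$ for $D/d\le S<\sigma(m)$. In this remaining range the fiber has dimension greater than $\binom D2$.

### B.2 Part 2: Finiteness

Suppose that $n>m$ and that $\Theta$ has generic rank $N=ndm-\binom D2$ on $\mathrm{Gr}^n$. Polynomial invariants realize $\mathrm{Gr}^n/O(D)$ as a semialgebraic set. The image in it of an invariant semialgebraic null set has empty interior, and hence lower dimension. Since generic stabilizers are finite, the quotient has dimension $N$.

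Fix an invariant semialgebraic null set $\mathcal N\subset\mathrm{Gr}^n$. The values of $\Theta$ whose fibers meet $\mathcal N$ or contain infinitely many orbits form a set of dimension less than $N$. As $\Theta$ has generic rank $N$, the preimage of this set is null. We conclude:

$(\ast\ast)$ *For generic $U\in\mathrm{Gr}^n$, the fiber of $\Theta$ through $U$ is a finite union of orbits and is disjoint from $\mathcal N$.*

With $n=S^\star$, this and Theorem 4.1 prove part 2.

### B.3 Part 3: Uniqueness

Under either hypothesis on $S$, Theorem 4.1 makes $(\ast\ast)$ available for $n=S-1$. Let $\mathcal N$ consist of the configurations in which some $S-2$ members have an infinite common stabilizer.

Suppose uniqueness is not generic. Then the semialgebraic set on which it fails has nonempty interior. So there is an analytic map $\Psi$ into $\mathrm{Gr}^S$, defined on a product of connected open sets $\mathcal O_1\times\dots\times\mathcal O_S$, such that $\Theta\circ\Psi=\Theta$ and $\Psi(U)$ is never congruent to $U$. Shrink the domain so that $(\ast\ast)$ applies to every subconfiguration with $S-1$ members.

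If only $U_j$ varies, the congruence class of $(\Psi_i(U))_{i\ne j}$ moves continuously in a finite set. It is therefore constant.

Fix $U_3,\dots,U_S$. The class of $(\Psi_3,\dots,\Psi_S)$ is then independent of $U_1$ and $U_2$, and its stabilizer is finite. After shrinking again and multiplying $\Psi$ by an analytic $O(D)$-valued function, we may assume that $\Psi_3,\dots,\Psi_S$ are constant. Varying $U_2$ now moves $\Psi_1$ within an orbit of that finite stabilizer, so $\Psi_1$ does not move. Thus $\Psi_1=\varphi(\Pi_1)$, and likewise $\Psi_2=\psi(\Pi_2)$, where

$$\operatorname{tr}\big(\varphi(\Pi)\psi(\Pi')\big)^k=\operatorname{tr}(\Pi\Pi')^k\qquad(\Pi\in\mathcal O_1,\ \Pi'\in\mathcal O_2,\ k\le d).\tag{7}$$

The rank-$d$ projectors span $\mathrm{Sym}_D$ [6, Lemma 4]. By analyticity, so do those in any nonempty open subset of $\mathrm{Gr}$. Choose a basis of $\mathrm{Sym}_D$ in each of $\mathcal O_1$ and $\mathcal O_2$. By (7) with $k=1$, their images under $\varphi$ and $\psi$ have an invertible matrix of inner products, so the images are bases too. The same identity then shows that $\varphi$ and $\psi$ are restrictions of linear maps on $\mathrm{Sym}_D$.

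The identities $\varphi(\Pi)^2=\varphi(\Pi)$ and $\operatorname{tr}\varphi(\Pi)=d$, their analogues for $\psi$, and (7) extend by analyticity to the whole Grassmannian. Taking $\Pi'=\Pi$ gives $\operatorname{tr}(\varphi(\Pi)\psi(\Pi))=d$, so $\varphi=\psi$. Hence $\varphi:\mathrm{Gr}\to\mathrm{Gr}$ preserves the principal angles of every pair.

Since $D\ne2d$, Molnár's theorem [6, Main Theorem] states that such a map has the form $\varphi(\Pi)=R\Pi R^\top$ with $R\in O(D)$. For $i\ge3$ we then have

$$\operatorname{tr}(R\Pi R^\top\Psi_i)=\operatorname{tr}(\Pi\,\Pi_i)\qquad\text{for all }\Pi\in\mathcal O_1,$$

so $\Psi_i=R\Pi_iR^\top$. Thus $\Psi(U)$ is congruent to $U$, a contradiction. ∎

## C Proof of Corollary 4.3

Coupling $\Pi\xi$ with $\Pi'\xi$, for a standard Gaussian vector $\xi$, gives

$$\mathcal W_2^2\big(\mathcal N(0,\Pi),\mathcal N(0,\Pi')\big)\le\|\Pi-\Pi'\|_F^2 .$$

So $\mathcal H(U,U')$ is at most $1/S$ times the squared distance from $U'$ to the orbit of $U$.

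Let $S>S^\star$. By Theorem 4.1, the derivative of $\Theta$ at $U$ is injective on the normal space of the orbit. In a small invariant tubular neighborhood, $\|\Theta(U')-\Theta(U)\|$ is therefore at least a positive constant times the distance to the orbit. Outside that neighborhood, it is bounded away from zero by Theorem 4.2 and compactness. Since $\Theta$ is a Lipschitz function of the principal angles, the bound follows.

Let $3\le S<S^\star$. The minimum over $P$ is attained at a scaled permutation matrix. So $\mathcal H(U,U')=0$ only if $U'$ is congruent to a reordering of $U$, which allows at most $S!$ congruence classes. Theorem 4.2 supplies infinitely many classes with the same angles as $U$. ∎
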